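# Heterogeneity-Proof Traps in Stochastic Adaptive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Differences in learning speed remove the cycles in the classical examples of Shapley and Jordan. We show that there are games in which they do not help. Every finite two-player game can be enlarged by 24 strategies per player, without changing its Nash equilibria, so that the following holds. From an open set of initial beliefs, two populations who average their observations with small weights and choose approximate best replies never put more than five per cent of their play on the original strategies. The weights may differ across agents and periods, and may be chosen by a planner who knows the game. This gives an open set of 25 × 25 games with a unique, strict and Pareto dominant equilibrium in which logit learning fails to converge with positive probability. The failure occurs for all population sizes, initial assessments and deterministic Robbins–Monro weights, provided that foregone payoffs are observed and precisions are high. We also construct many-player games with two strategies each and payoffs in [0, 1] in which, from an open set of initial states, every process that never abandons a strictly better strategy leaves some player with regret of nearly 1/2 or more in every period. The constant 1/2 is optimal. For logit learners with fixed high precisions, the same outcome has positive probability under any discounting of foregone payoffs.

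**Keywords:** Stochastic adaptive learning; heterogeneous learning rates; stochastic fictitious play; payoff-assessment learning; non-convergence; common belief

**JEL classification:** C72; C73; D83

## 1 Introduction

A game with a unique strict Nash equilibrium seems to leave little doubt about what to predict. If the game is dominance solvable, the prediction follows from common knowledge of rationality. It also follows from learning. Funai (2026) shows that logit learners who observe foregone payoffs and have high precisions converge almost surely to a point near the surviving profile, however much their Robbins–Monro weights on new information differ. He asks more generally how heterogeneity among learners affects long-run predictions.

Outside dominance solvable games, there is reason to expect heterogeneity to help. A learning cycle seems to require agents to move in step. Slow agents average over the cycle rather than follow it, and so they damp it. Leslie and Collins (2003) obtain convergence in the games of Shapley (1964) and Jordan (1993) by letting players learn at different speeds. A large population, each of whose members has her own time-varying speed, offers far more freedom. Is the failure of adaptive learning then only an artefact of homogeneity?

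We show that it is not. We construct a *trap*: a set of population states which contains no equilibrium and which adaptive learners cannot leave, however their small weights are chosen. The game and the trap are fixed first, and the learners are chosen afterwards. The weights may depend on the payoff functions and on the whole state of both populations. Agents may choose among approximate best replies in any way, and one per cent of each population may behave arbitrarily. The obstruction therefore does not come from uncoupledness, stationarity or continuity, on which the impossibility theorems of Hart and Mas-Colell (2003) and Milionis et al. (2023) rest.

The trap can be attached to any two-player game without changing its equilibria. It is also robust to small payoff perturbations and to the sampling noise of small weights. It follows that uniqueness, strictness, Pareto dominance and 1/2-dominance of an equilibrium, taken together, cannot replace dominance solvability in Funai's theorem, for any choice of deterministic weights.

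We then ask how far from equilibrium a trap can be. For games with many players and two strategies each, the answer is exact. A planner who only moves agents towards better strategies can always bring every regret down to 1/2, which is what coin tossing guarantees. There are games in which she can guarantee essentially nothing better. These games also trap learners who discount or ignore foregone payoffs.

Section 2 sets out the model, and Section 3 states the two-player results. Section 4 shows that cycles such as Shapley's are not traps. Section 5 establishes the threshold 1/2, and Section 6 treats partial foregone payoff information. Section 7 reviews the literature and Section 8 concludes. The proofs are in the appendices.

## 2 Model

### 2.1 Base game

Consider a finite game with strategy sets $S_i$ and payoff functions $\pi_i$, extended multilinearly to mixed strategies. The *regret* of player $i$ at a mixed profile $x$ is
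$$\max_{s\in S_i}\pi_i(s,x_{-i})-\pi_i(x).$$
A profile is an *$\varepsilon$-equilibrium* if no regret exceeds $\varepsilon$. A strategy is a *1-best reply* to a belief $p$ if its payoff against $p$ is within 1 of the maximum. We write $p(E)$ for the probability of a set $E$ of strategies. Distances are in the maximum norm.

### 2.2 Stochastic adaptive learning

Role $i$ is filled by a finite population $A_i$. In period $n$, agent $a\in A_i$ holds assessments $Q_{n,a}\in\mathbb R^{S_i}$ and chooses strategy $s$ with probability
$$y_{n,a}(s)=\frac{\exp(\sigma_{n,a}Q_{n,a,s})}{\sum_{t\in S_i}\exp(\sigma_{n,a}Q_{n,a,t})}.\tag{1}$$
Choices are independent given the history $\mathcal F_n$. Let $x_{n,i}$ be the average of $y_{n,a}$ over $A_i$. We call $\{x_n\}$ the stochastic adaptive learning process.

Each agent meets one member of every other population. Her opponents are drawn uniformly, independently of one another and of the current choices. If they play $t_{n,a}$, she updates by
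$$Q_{n+1,a,s}=Q_{n,a,s}+\lambda_{n,a}\,g_{n,a,s}\big(\pi_i(s,t_{n,a})-Q_{n,a,s}\big).\tag{2}$$
Here $g_{n,a,s}=1$ for her chosen strategy and $g_{n,a,s}=\gamma_a\in[0,1]$ for the others. Until Section 6 we take $\gamma_a=1$, so that foregone payoffs are fully used.

The initial assessments are given. The weights $\lambda_{n,a}\in[0,1]$ and the precisions $\sigma_{n,a}\in(0,\infty)$ are $\mathcal F_n$-measurable. The Robbins–Monro condition is
$$\sum_n\lambda_{n,a}=\infty,\qquad \sum_n\lambda_{n,a}^2<\infty\qquad\text{for every }a.\tag{3}$$
With one agent per role, these are the learning rules of Funai (2026).

### 2.3 Learning paths

For two-player games we also use a deterministic notion which leaves much more freedom. Each population is now a probability space $(A_i,\nu_i)$, finite or not. Agent $a\in A_i$ has a belief $b_{n,a}\in\Delta(S_{-i})$ and a mixed strategy $y_{n,a}$, both measurable in $a$. Aggregate play is $x_{n,i}=\int y_{n,a}\,d\nu_i$.

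**Definition 1.** These objects form a *learning path* if the following hold for all $n$ and $i$.

**(L1)** For every $a\in A_i$ there is $\lambda_{n,a}\in[0,0.03]$ such that
$$b_{n+1,a}=b_{n,a}+\lambda_{n,a}(x_{n,-i}-b_{n,a}).$$

**(L2)** At most one per cent of play falls on strategies which are not 1-best replies:
$$\int y_{n,a}\big(\{s: s\text{ is not a 1-best reply to }b_{n,a}\}\big)\,d\nu_i\le 0.01.$$

The path is *exact* if every $y_{n,a}$ is a best reply to $b_{n,a}$.

Nothing is assumed about how the weights, the replies or the exceptional one per cent are selected.

## 3 The main result

### 3.1 The game

Let $\mathcal G^0$ be any finite two-player game, with strategy sets $S_i^0$ and payoffs $\pi_i^0$ normalised to $[0,1]$. We call its strategies *original*. Give each player 24 *new* strategies
$$(k,d,\ell)\in\mathbb Z_3\times\{0,1\}\times\{0,1,2,3\}.$$
We call $k$ the *guess* and $\ell$ the *level*. The *position* of $(k,d,\ell)$ is $k$ if $d=0$ and $\ell\le2$, and is $k+1$ otherwise. Original strategies have no position.

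Let $P_k$ be the set of new strategies with position $k$, and put
$$E_k^1=P_k\cup P_{k+1},\qquad E_k^2=\{(k,d,\ell):\ell\ge1\},\qquad E_k^3=\{(k,d,\ell):\ell\ge2\}.$$
Then $E_k^1\supset E_k^2\supset E_k^3$. In the enlarged game $\mathcal G$, the payoffs against a mixed strategy $p$ of the opponent are
$$\pi_i\big((k,d,\ell),p\big)=2000\,p(P_k)+d\big(75-100\,p(E^1_{k-1})\big)+\sum_{j=1}^{\ell}\big(100\,p(E_k^j)-99\big),\tag{4}$$
$$\pi_i(s,p)=800+2000\,p(S^0_{-i})+\sum_{t\in S^0_{-i}}p(t)\,\pi_i^0(s,t),\qquad s\in S_i^0.\tag{5}$$
Both expressions are affine in $p$, so they define a bimatrix game. Finally, let
$$D_k=\{p:\ p(E_k^1)\ge0.95,\ p(E^2_{k+1})\le0.97\},$$
$$X=\{x:\ x_i(S_i^0)\le0.05\text{ for }i=1,2\}.$$
Each $D_k$ is a set of beliefs with non-empty interior.

### 3.2 The trap

**Proposition 1.** *For every finite two-player game $\mathcal G^0$ with payoffs in $[0,1]$:*

*(i) $\mathcal G$ and $\mathcal G^0$ have the same Nash equilibria.*

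*(ii) If at least 96 per cent of each population have initial beliefs in $D_0$, then every learning path of $\mathcal G$ satisfies $x_n\in X$ for all $n$.*

*Proof.* See Appendix A. □

The idea is as follows. The first term of (4) rewards guessing the opponent's position. An original strategy would become attractive if the opponents were spread over all three positions. A planner would therefore like to leave some agents behind at each position.

The levels prevent this. An agent with guess $k$ chooses level 1 or higher only if she believes that nearly all opponents have reached position $k$. She chooses level 2 or higher only if she believes that nearly all opponents hold that belief, and level 3 adds one more order of belief. The first agents to move on to position $k+1$ are those at level 3. Before many of them can do so, both populations must have cleared position $k-1$ *at the same time*. The cycle thus waits for its slow members, and the mass left behind does not accumulate.

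There is nevertheless no equilibrium along the cycle. With correct beliefs, each level would make the next one profitable, and level 3 changes the position.

The next result carries the trap over to the stochastic model.

**Proposition 2.** *There are constants $\rho,\bar\sigma,C,c>0$, depending only on $\mathcal G^0$, with the following properties. Let $\mathcal G'$ be any game whose payoffs are within $\rho$ of those of $\mathcal G$. Let it be played by finite populations of any sizes who follow (1) and (2), with $\gamma_a=1$ and $\sigma_{n,a}\ge\bar\sigma$.*

*(i) Every Nash equilibrium of $\mathcal G'$ uses only original strategies, and $X$ contains no $\rho$-equilibrium of $\mathcal G'$.*

*(ii) Suppose the weights are deterministic and satisfy (3). Then, from any initial assessments, with positive probability $x_n\in X$ for all large $n$ and $\{x_n\}$ does not converge.*

*(iii) Suppose each $Q_{0,a}$ is within $1/8$ of $\pi_i(\cdot,b_{0,a})$ for some $b_{0,a}\in D_0$. For any $\mathcal F_n$-measurable weights bounded by $0.03$,*
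$$\mathbb P(x_n\in X\text{ for all }n)\ge1-C\max_a\mathbb E\sum_n\lambda_{n,a}^2.$$
*For any deterministic weights bounded by $\bar\lambda\le0.03$, including constant ones,*
$$\mathbb P(x_n\in X\text{ for all }n\le T)\ge1-CT e^{-c/\bar\lambda}.$$

*Proof.* See Appendix B. □

**Corollary.** *There is an open set of $25\times25$ games with a unique Nash equilibrium, which is strict, Pareto dominant and 1/2-dominant, in which the following holds. For all finite populations who observe foregone payoffs, have precisions at least $\bar\sigma$ and use deterministic weights satisfying (3), and for all initial assessments, the process fails to converge with positive probability. On the same event, the equilibrium strategies eventually have shares of at most five per cent.*

*Proof.* Let $\mathcal G^0$ have a single strategy $s^*$ for each player, with payoff zero. The profile $(s^*,s^*)$ pays 2800, and no other profile pays more than 2078. Against any belief with $p(s^*)\ge1/2$, strategy $s^*$ earns at least 1800 and every other strategy at most 1078. This is 1/2-dominance. Now apply Proposition 2. □

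## 4 Classical cycles are not traps

A best-reply cycle is not enough for Proposition 1(ii). When the opponent can be made indifferent, a planner can take the cycle apart.

**Proposition 3.** *Consider a two-player game with strategies $r_1,\dots,r_K$ and $c_1,\dots,c_K$. Suppose $c_j$ is the unique best reply to $r_j$, and $r_{j+1}$ is the unique best reply to $c_j$, with indices modulo $K$. Suppose also that no mixed strategy of either player is strictly dominated by another mixed strategy. Then, with continuum populations, some exact learning path starts at $(r_1,c_K)$ and converges to a Nash equilibrium.*

*Proof.* See Appendix C. □

The planner withdraws a few agents at each step of the cycle by setting their weights to zero. She does this in proportions which leave the incentives of the other side unchanged. The remaining agents continue to cycle, with a mass that tends to zero.

The proposition applies to Shapley's game, which has a completely mixed equilibrium and hence no strictly dominated mixture. In $\mathcal G$, the uniform mixture of the three strategies $(k,0,0)$ strictly dominates the uniform mixture of the three strategies $(k,0,1)$. No distribution of withdrawn agents is therefore neutral for the other side.

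## 5 The largest possible distance from equilibrium

The constant $\rho$ in Proposition 2 is small. We now show that a trap can keep play far from equilibrium, under an even weaker behavioural assumption. In this section every player has two strategies and payoffs lie in $[0,1]$.

**Definition 2.** A sequence $\{x_n\}$ of mixed profiles is *monotone* if $x_{n+1,i}(s)\ge x_{n,i}(s)$ whenever $s$ is the strictly better strategy against $x_{n,-i}$. It is *$\eta$-monotone* if
$$x_{n',i}(s)\ge x_{n,i}(s)-\eta$$
whenever $s$ earns at least $1-\eta^2$ more than the other strategy in each of the periods $n,\dots,n'-1$.

Every monotone sequence is $\eta$-monotone for $\eta\in(0,1)$. With expected payoffs as feedback, best-reply steps, multiplicative weights and projected gradient ascent are monotone for all step sizes. Sufficiently fine time samples of the replicator, Smith and Brown–von Neumann–Nash dynamics are $\eta$-monotone. Different players may use different rules, and the rules may depend on the whole game.

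Fix $\eta\in(0,1/12]$ and an even number $M$. The game $\mathcal M(\eta,M)$ has two groups, 0 and 1, of $M$ players each. The strategies are $+1$ and $-1$. A player earns 1 if she plays her *target* and 0 otherwise. The target is determined as follows.

- If the average strategy of the other group exceeds $4\eta$ in absolute value, the target of a member of group 1 is the sign of that average. The target of a member of group 0 is the opposite sign.
- Otherwise, the target is the majority strategy among the other members of her own group.

Let $z_0(x)$ and $z_1(x)$ be the expected average strategies of the two groups.

**Proposition 4.** *(i) For every $\eta\in(0,1/12]$ and all sufficiently large even $M$, the following holds in $\mathcal M(\eta,M)$. Along every $\eta$-monotone sequence with*
$$\max\{|z_0(x_0)|,|z_1(x_0)|\}\ge3\eta,$$
*in every period one of the groups has average regret at least $1/2-3\eta$.*

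*(ii) In every game with two strategies per player and payoffs in $[0,1]$, and from every profile, some finite monotone sequence reaches a $1/2$-equilibrium.*

*Proof.* See Appendix D. □

A slight majority in one group sustains itself until the other group has formed a clear majority. That majority then sustains itself in turn. At no time can both groups be well adapted, because a clear majority in one group sets a new target for the other.

## 6 Partial foregone payoff information

We now allow any $\gamma_a\in[0,1]$ in (2). The case $\gamma_a=0$ is the payoff-assessment rule of Sarin and Vahid (1999) and Cominetti et al. (2010).

**Proposition 5.** *Let $\eta$ and $M$ be as in Proposition 4(i). Fill each role of $\mathcal M(\eta,M)$ with a finite population that follows (1) and (2). Allow arbitrary discount factors $\gamma_a$, initial assessments in $[0,1]$, deterministic weights satisfying (3), and fixed precisions $\sigma_a\ge2\ln(3/\eta)$. Then, with positive probability, in every sufficiently late period one of the groups has average regret at least $1/2-3\eta$.*

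*Proof.* See Appendix E. □

## 7 Brief Literature Review

The closest earlier results are examples of non-convergence for classes of dynamics. Hofbauer and Swinkels give a family of games such that each smooth myopic adjustment dynamic fails in some member of the family; see Hofbauer and Sigmund (1998, Section 8.6). The member depends on the dynamic. Viossat (2014) shows that the replicator and best-reply dynamics can eliminate every strategy used in a unique equilibrium. The device of attaching a strict equilibrium to a cycle is familiar from this line of work. What we add is one game and one invariant set that work for all populations and all small weights at once.

Hart and Mas-Colell (2003) prove an impossibility theorem for smooth, stationary, uncoupled dynamics. Milionis et al. (2023) prove one for continuous dynamical systems. Their result on exact equilibria uses a degenerate game with a circle of equilibria. Our learning paths may be coupled, non-stationary and discontinuous, and Proposition 2 holds on an open set of games. We restrict instead the direction in which agents move. Some such restriction is necessary. Foster and Young (2006) and Yongacoglu et al. (2024) approach or reach equilibrium by allowing dissatisfied players to switch to arbitrary strategies.

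The standard sets that are stable under many dynamics are those closed under best or better replies (Basu and Weibull, 1991; Ritzberger and Weibull, 1995). They are faces of the strategy space and always contain an equilibrium. Sink equilibria (Goemans et al., 2005) need not contain one, but they concern pure moves by a single agent in each role. Proposition 3 shows how much changes once populations can split.

Two ideas in our construction come from elsewhere. The levels build an evident belief in the sense of Monderer and Samet (1989). Making each step wait for an acknowledgement, so that delays do not matter, is the principle of the speed-independent circuits of Muller and Bartky (1959). The separation argument in Appendix C is in the spirit of Akin (1980). The constant 1/2 also appears as the computational threshold for two-strategy graphical games in Deligkas et al. (2023). Proposition 4 allows unlimited time and computation.

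On the positive side, Funai (2026) proves convergence in dominance solvable games, and Nisan and Zerah (2026) study classes of learners that respect iterated dominance. Our results show that such conclusions do not extend to games with a unique strict equilibrium, even when the heterogeneity is tailored to the game.

## 8 Conclusion and discussion

Heterogeneity in learning speeds removes some cycles, but it does not give a general learning foundation for Nash equilibrium. A game can synchronise its own players. It does so by rewarding them for revealing their beliefs and by making the next move attractive only after nearly everyone has caught up.

The results have limits. The stochastic statements from arbitrary initial assessments hold with positive probability, and we do not claim probability one. The two-player trap assumes that foregone payoffs are observed and that weights are eventually small. The many-player trap allows partial information (Proposition 5) and, for monotone sequences, steps of any size (Proposition 4). We do not know whether a two-player game can trap every process that is approximately monotone, nor the size of the smallest two-player trap.

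## Appendix A Proof of Proposition 1

The last two terms of (4) sum to at most 78. Define the sets of beliefs
$$\Gamma_k=\{p:\ p(E_k^1)\ge0.95,\ p(E^3_{k+1})\le0.97\},\qquad H_k=\{p:\ p(E_k^2)\ge0.98\}.$$
Both $\Gamma_k$ and the complement of $H_k$ are convex. The sets $E_k^j$ are nested in $j$, and $E_k^2\cap E_{k+1}^2=\emptyset$. Hence
$$H_k\subset D_k\subset\Gamma_k\setminus H_{k+1}.\tag{6}$$

**Lemma 1.** *Let $s$ be a 1-best reply to $p$.*

*(a) If $s=(k,d,\ell)$, then $p(P_k)\ge0.36$, and $p(E_k^j)\ge0.98$ for $1\le j\le\ell$.*

*(b) If $p\in\Gamma_k$, then $s\in E_k^1$.*

*Proof.* (a) An original strategy earns at least 800. Thus $2000\,p(P_k)+78\ge799$, which gives the first claim. If $\ell\ge1$, comparison with $(k,d,\ell-1)$ gives $100\,p(E_k^\ell)-99\ge-1$. The second claim follows because the sets are nested.

(b) One of $(k,0,0)$ and $(k+1,0,0)$ earns at least 950, while an original strategy earns at most 901. So $s$ is new. Its guess is not $k+2$, by (a) and $p(P_{k+2})\le0.05$. If its guess is $k$, then $s\in E_k^1$.

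Suppose its guess is $k+1$. Choosing $d=1$ rather than $d=0$ loses $100\,p(E_k^1)-75\ge20$, so $d=0$. Level 3 is excluded by (a), since $p(E^3_{k+1})\le0.97$. The position of $s$ is therefore $k+1$. □

**Proof of part (i).** Against a mixture of original strategies, an original strategy earns 2800 plus its payoff in $\mathcal G^0$, and a new strategy earns at most 78. Hence the equilibria of $\mathcal G$ in which at least one player uses only original strategies are exactly the equilibria of $\mathcal G^0$. It remains to exclude equilibria in which both players use new strategies.

Let $p$ be a belief to which some new strategy is a best reply. We claim that there is an index $h(p)$ such that
$$p(P_{h(p)})\ge0.36\quad\text{and every new best reply to }p\text{ lies in }E^1_{h(p)}.\tag{7}$$
By Lemma 1(a), at most two guesses occur among the best replies. If only one occurs, take it as $h(p)$. If two occur, write them as $h-1$ and $h$. Then
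$$p(E^1_{h-2})\le1-p(P_h)\le0.64,$$
so every best reply with guess $h-1$ has $d=1$ and position $h$. Take $h(p)=h$. This proves (7).

Let $(x_1,x_2)$ be an equilibrium in which both players use new strategies. By (7), both $h(x_1)-h(x_2)$ and $h(x_2)-h(x_1)$ belong to $\{0,1\}$ modulo 3. So the two indices have a common value $h$. Both players then give probability zero to $P_{h+2}=P_{h-1}$. By the choice of $h$ and Lemma 1(a), every new best reply has guess $h$.

Since $x_{-i}(P_h)>0$, some strategy $(h,0,\ell)$ is a best reply to $x_i$. Comparison with $(h,1,\ell)$ gives
$$x_i(P_h)=x_i(E^1_{h-1})\ge3/4.$$
Against $x_i$, strategy $(h,0,0)$ thus earns at least 1500, and an original strategy earns at most 1301. Neither player uses an original strategy, so $x_i(E_h^1)=1$ for both $i$.

Level 1 is now strictly better than level 0, so $x_i(E_h^2)=1$ for both $i$. Level 2 is then strictly better than level 1, so $x_i(E_h^3)=1$. Finally, level 3 is strictly better than level 2. All strategies in use therefore have position $h+1$, which contradicts $x_i(P_h)\ge3/4$. □

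**Proof of part (ii).** For a set $B$ of beliefs, let $\mu_{n,i}(B)=\nu_i\{a:b_{n,a}\in B\}$. Say that the path is *in stage $k$* in period $n$ if
$$\mu_{n,i}(\Gamma_k)\ge0.96\quad\text{and}\quad\mu_{n,i}(H_{k+1})<0.96\qquad\text{for }i=1,2.$$
By (6), this holds whenever $\mu_{n,i}(D_k)\ge0.96$ for both $i$. In particular, the path starts in stage 0.

Suppose the path is in stage $k$ in period $n$. We show that $x_n\in X$ and that the path is in stage $k$ or $k+1$ in period $n+1$.

By Lemma 1(b) and (L2),
$$x_{n,i}(E_k^1)\ge0.96-0.01=0.95.$$
Hence $x_n\in X$. By Lemma 1(a), a strategy in $E^3_{k+1}$ is a 1-best reply only to beliefs in $H_{k+1}$. Therefore
$$x_{n,i}(E^3_{k+1})\le\mu_{n,i}(H_{k+1})+0.01<0.97.$$
So $x_{n,i}\in\Gamma_k$ for both $i$. By (L1) and convexity, no belief leaves $\Gamma_k$. If $\mu_{n+1,i}(H_{k+1})<0.96$ for both $i$, the path is still in stage $k$.

Otherwise $\mu_{n+1,i}(H_{k+1})\ge0.96$ for some $i$. By (6), $\mu_{n+1,i}(D_{k+1})\ge0.96$. Moreover, some belief in population $i$ has just entered $H_{k+1}$. The complement of $H_{k+1}$ is convex, so this requires $x_{n,-i}\in H_{k+1}$, that is,
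$$x_{n,-i}(E^2_{k+1})\ge0.98.$$
By (L2), a mass of at least 0.97 of population $-i$ has a 1-best reply in $E^2_{k+1}$ in period $n$. By Lemma 1(a), these agents satisfy
$$b_{n,a}(E^1_{k+1})\ge0.98,\qquad b_{n,a}(P_{k+1})\ge0.36.$$
Their weights are at most 0.03, so
$$b_{n+1,a}(E^1_{k+1})\ge0.97\times0.98>0.95,\qquad b_{n+1,a}(P_{k+1})>0.34.$$
Since $E^2_{k+2}$ is disjoint from $P_{k+1}$, these beliefs lie in $D_{k+1}$. Both populations thus have mass at least 0.96 in $D_{k+1}$, and the path is in stage $k+1$. Induction completes the proof. □

To conclude that $x_n\in X$ for $n\le T$, this argument needs (L2) only for $n\le T$.

## Appendix B Proof of Proposition 2

Write $\pi'_i$ for the payoffs of $\mathcal G'$, and let $L=\max_i|S_i|$.

**Part (i).** The Nash correspondence has a closed graph. By Proposition 1(i), for small $\rho$ every equilibrium of $\mathcal G'$ gives each $S_i^0$ probability at least 1/2. Against such a mixture, original strategies earn at least $1800-\rho$ and new ones at most $1078+\rho$. So only original strategies are used.

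The compact set $X$ contains no equilibrium of $\mathcal G$. The larger of the two regrets in $\mathcal G$ is therefore at least some $\varepsilon_0>0$ on $X$. Take $\rho\le\min\{1/10,\varepsilon_0/4\}$. In $\mathcal G'$, the larger regret on $X$ is then at least $\varepsilon_0-2\rho>\rho$.

For the remaining parts, set
$$\bar\sigma=\max\{3\ln(200L),\ (\ln L)/\rho\}.$$

**Part (iii).** Define beliefs $b_{n,a}$ by (L1), using the actual weights and the actual aggregate play. Fix $a\in A_i$ and drop it from the notation. The vectors
$$\xi_n=\pi_i'(\cdot,t_n)-\pi_i'(\cdot,x_{n,-i})$$
are martingale differences bounded by an absolute constant. Put $e_0=0$ and
$$e_{n+1}=(1-\lambda_n)e_n+\lambda_n\xi_n.$$
By (2), the remainder $r_n=Q_n-\pi_i(\cdot,b_n)-e_n$ satisfies
$$r_{n+1}=(1-\lambda_n)r_n+\lambda_n\big(\pi_i'(\cdot,x_{n,-i})-\pi_i(\cdot,x_{n,-i})\big).$$
Hence $\|r_n\|\le1/8$ for all $n$.

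Call the agent *accurate* in period $n$ if $\|e_n\|\le1/5$. In that case $\|Q_n-\pi_i(\cdot,b_n)\|<1/3$. A strategy that is not a 1-best reply to $b_n$ in $\mathcal G$ then has an assessment at least $1/3$ below the highest. By (1), such strategies have total probability at most
$$Le^{-\bar\sigma/3}\le0.005.$$
So (L2) holds in every period in which at most a share 0.005 of each population is inaccurate. By Proposition 1(ii), it suffices to bound the probability that this share is ever exceeded.

Let $W_n=\sum_{m<n}\lambda_m\xi_m$. Then
$$e_{n+1}-W_{n+1}=(1-\lambda_n)(e_n-W_n)-\lambda_nW_n,\tag{8}$$
so $\sup_n\|e_n\|\le2\sup_n\|W_n\|$. Apply Doob's $L^2$ inequality to each coordinate. The probability that the agent is ever inaccurate is at most $C_1\mathbb E\sum_n\lambda_n^2$, where $C_1$ depends only on $L$. Markov's inequality, applied to the share of such agents in each population, gives the first bound with $C\ge400C_1$.

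If the weights are deterministic, then $e_n=\sum_{m<n}w_{m,n}\xi_m$ with deterministic coefficients
$$w_{m,n}=\lambda_m\prod_{m<l<n}(1-\lambda_l).$$
These are at most $\bar\lambda$ and sum to at most 1, so $\sum_m w_{m,n}^2\le\bar\lambda$. By Azuma's inequality, the agent is inaccurate in period $n$ with probability at most $2Le^{-c/\bar\lambda}$. Markov's inequality and a union bound over the periods $1,\dots,T$ give the second bound with $C\ge800L$.

**Part (ii).** Let $s^\circ=(0,0,0)$. The point belief on $s^\circ$ lies in $D_0$. Let $F_N$ be the event that all agents choose $s^\circ$ in all periods before $N$. It has positive probability by (1).

By (3), for large $N$ every $Q_{N,a}$ is within $1/8$ of $\pi_i(\cdot,s^\circ)$ on $F_N$. We can also ensure that all weights from period $N$ on are at most 0.03, and that
$$C\max_a\sum_{n\ge N}\lambda_{n,a}^2<1.$$
Apply part (iii) from period $N$, conditionally on $F_N$. With positive probability, $x_n\in X$ for all $n\ge N$.

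It remains to exclude convergence on this event. By (3), each martingale $W_n$ converges almost surely. Equation (8) and $\sum_n\lambda_n=\infty$ then give $e_n\to0$. Suppose $x_n\to x$. Then (2) gives $Q_{n,a}\to\pi'_i(\cdot,x_{-i})$ for every $a\in A_i$.

The logit choice maximises the expected assessment plus $1/\sigma_{n,a}$ times the entropy of the choice. It therefore loses at most $(\ln L)/\bar\sigma\le\rho$ relative to the highest assessment. So $x$ is a $\rho$-equilibrium of $\mathcal G'$ in $X$, which contradicts part (i). □

## Appendix C Proof of Proposition 3

We first find a mixed strategy $p_1$ of player 1 that makes player 2 indifferent among all her strategies. Suppose there is none. The compact convex set of vectors $(\pi_2(p_1,c_j))_j$ can then be strictly separated from the line of constant vectors. This gives $v$ with
$$\sum_jv_j=0,\qquad \sum_jv_j\pi_2(r_h,c_j)>0\quad\text{for every }h.$$
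The normalised positive part of $v$ strictly dominates its normalised negative part, contrary to assumption. In the same way, some $p_2$ makes player 1 indifferent. The pair $(p_1,p_2)$ is a Nash equilibrium.

Choose $\varepsilon\in(0,1)$ so that the unique best reply to each pure strategy remains the unique best reply whenever that strategy has probability at least $1-\varepsilon$. Initially, population 1 believes $c_K$ and population 2 believes $r_K$. All agents start *active*. An agent who is *withdrawn* has weight zero from then on and keeps her strategy.

The path proceeds in rounds. At the start of a round, each population has active mass $\theta$, and the active agents play $(r_1,c_K)$. The withdrawn agents of population $i$ contribute $(1-\theta)p_i$ to aggregate play.

During the round, the active agents of the two populations take turns to adopt $c_1,r_2,c_2,\dots,c_K,r_1$. When the active agents of population $i$ have adopted $s$, we withdraw a mass $\varepsilon\theta p_i(s)$ of them.

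Each step is feasible. Opponents withdrawn in earlier rounds add the same amount to the payoffs of all strategies. Among the other opponents, a share of at least $1-\varepsilon$ plays the preceding strategy of the cycle. So $s$ is the unique best reply to the current aggregate. Give the active agents of population $i$ weight 0.03, and give everyone else weight zero and an unchanged strategy. After finitely many periods, $s$ is the unique best reply to the belief of every updating agent.

At the end of the round, the initial description holds with $(1-\varepsilon)\theta$ in place of $\theta$. Throughout the round, $x_{n,i}$ is within $\theta$ of $p_i$. Hence $x_n\to(p_1,p_2)$. □

## Appendix D Proof of Proposition 4

**Part (i).** Put $z_2=-z_0$ and $z_3=-z_1$, with indices modulo 4. By *group $k$* we mean the group numbered $k$ modulo 2. By *direction $k$* we mean the strategy of that group which raises $z_k$. The first rule for targets says that direction $k$ is the target of group $k$ whenever the realised value of $z_{k-1}$ exceeds $4\eta$.

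Take $M$ so large that, for every profile and every player, the following event has probability at least $1-\eta^2/2$. The realised averages of the other group and of the rest of her own group are within $\eta/2$ of the corresponding values $z_0(x)$ and $z_1(x)$. Chebyshev's inequality permits this.

If a strategy is the target with probability at least $1-\eta^2/2$, it earns at least $1-\eta^2$ more than the other. Call such a strategy *favoured*. Two facts follow.

**(a)** If $z_k\ge5\eta$, then direction $k+1$ is favoured for every member of group $k+1$.

**(b)** If $z_k\ge\eta$ and $z_{k+1}\le3\eta$, then direction $k$ is favoured for every member of group $k$.

Fact (a) is immediate. For (b), on the event above the realised value of $z_{k+1}=-z_{k-1}$ is below $4\eta$. So either the realised $z_{k-1}$ exceeds $4\eta$, or the player follows the majority of her own group. In both cases her target is direction $k$.

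We divide time into stages. Stage $k$ begins in a period with $z_k\ge3\eta$. It ends, and stage $k+1$ begins, in the first period from then on in which $z_{k+1}\ge3\eta$. A stage begins in period 0 by assumption. A stage may be empty, but two consecutive stages cannot both be empty, because $z_{k+2}=-z_k$. Hence every period belongs to a stage.

Throughout stage $k$ we have $z_{k+1}<3\eta$. We also have $z_k\ge\eta$, by induction on the period. Indeed, if this has held so far in the stage, then direction $k$ has been favoured so far, by (b). By $\eta$-monotonicity, its probability has fallen by at most $\eta$ for each player since the stage began. So $z_k$ has fallen by at most $2\eta$.

Consider any period of stage $k$. If $z_k<5\eta$, then by (b) group $k$ puts average probability $(1-z_k)/2>(1-5\eta)/2$ on the strategy that is not favoured. If $z_k\ge5\eta$, then by (a) group $k+1$ puts average probability $(1-z_{k+1})/2>(1-3\eta)/2$ on the strategy that is not favoured. In either case one group has average regret at least
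$$(1-\eta^2)\,\frac{1-5\eta}{2}\ge\frac12-3\eta.$$

**Part (ii).** If some player puts probability above 1/2 on a strictly worse strategy, move that player to the uniform mixture. This step is monotone, and no player is moved twice. When no such player remains, every regret is at most 1/2. □

## Appendix E Proof of Proposition 5

We show that, with positive probability, the process is $\eta$-monotone from some period $N$ on and $z_1(x_N)\ge3\eta$. Proposition 4(i) then applies. All assessments remain in $[0,1]$.

Fix an agent with strategies $s$ and $t$, and drop her index. Let $Y_n=Q_{n,s}-Q_{n,t}$, and let $u_{n,s}$ and $u_{n,t}$ be the expected payoffs. Her choice is conditionally independent of her opponents' choices. So (2) gives
$$Y_{n+1}=Y_n+\lambda_n(f_n+\xi_n),$$
where $\xi_n$ is a bounded martingale difference and
$$f_n=\bar g_{n,s}(u_{n,s}-Q_{n,s})+\bar g_{n,t}(Q_{n,t}-u_{n,t}),\qquad \bar g_{n,\cdot}=\gamma+(1-\gamma)y_n(\cdot).$$
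Note that $|f_n|\le2$. Put
$$R=\frac1\sigma\ln\frac{1-\eta/3}{\eta/3}\le\frac12.$$

**Lemma 2.** *If $u_{n,s}-u_{n,t}\ge1-\eta^2$ and $|Y_n|\le R$, then $f_n\ge0$.*

*Proof.* Both choice probabilities are at least $\eta/3$, so $\bar g_{n,s}$ and $\bar g_{n,t}$ lie in $[\eta/3,1]$. The numbers $u_{n,s}-Q_{n,s}+\eta^2$ and $Q_{n,t}-u_{n,t}+\eta^2$ are non-negative, and their sum is at least $1-Y_n\ge1/2$. Hence $f_n\ge\eta/6-2\eta^2\ge0$. □

Let $\delta=\eta/(3\max_a\sigma_a)$. Suppose that every agent satisfies
$$\lambda_n\le\delta\quad\text{and}\quad\Big|\sum_{m=N}^{n}\lambda_m\xi_m\Big|\le\delta\qquad\text{for all }n\ge N.\tag{9}$$

**Lemma 3.** *Under (9), the sequence $\{x_n\}_{n\ge N}$ is $\eta$-monotone.*

*Proof.* Suppose $s$ is favoured in periods $n,\dots,n'-1$, where $n\ge N$. Let $\hat Y$ be $Y$ truncated to $[-R,R]$. We claim that $\hat Y_{n'}\ge\hat Y_n-4\delta$.

If $\hat Y_{n'}<\hat Y_n$, then $Y_n\ge\hat Y_n$ and $Y_{n'}\le\hat Y_{n'}$. Let $p$ be the last period in $[n,n')$ with $Y_p\ge\hat Y_n$. Let $q$ be the first period after $p$ with $Y_q\le\hat Y_{n'}$. Strictly between $p$ and $q$ we have $|Y|<R$, so the drift there is non-negative by Lemma 2. By (9),
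$$\hat Y_n-\hat Y_{n'}\le Y_p-Y_q\le2\lambda_p+2\delta\le4\delta.$$

Truncation changes the logit probability by at most $\eta/3$, and that probability has slope at most $\sigma/4$ in $Y$. Hence
$$y_{n'}(s)\ge y_n(s)-2\eta/3-\sigma\delta\ge y_n(s)-\eta.$$
Averaging over the population proves the lemma. □

Finally, consider the following history of length $N$. All agents in group 0 play $+1$ throughout, so the target of group 1 is always $+1$. All agents in group 1 play $-1$ until their assessments of $-1$ are all at most $1/4$. They play $+1$ thereafter, and their assessments of $-1$ do not rise.

This history has positive probability. Since $\sum_n\lambda_{n,a}=\infty$, for large $N$ the assessments of $+1$ in group 1 are at least $3/4$ at its end. Each agent in group 1 then plays $+1$ with probability at least $1-\eta/3$, so $z_1(x_N)\ge3\eta$.

By (3) and Doob's inequality, for large $N$ condition (9) holds for all agents with conditional probability at least 1/2. Lemma 3 and Proposition 4(i) complete the proof. □
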